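# Delay- and curvature-adaptive step-sizes for asynchronous learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Magnússon, Feyzmahdavian and Johansson showed that the proximal incremental aggregated gradient method (PIAG) can compute its step-sizes from measured delays. Their rule needs global Lipschitz constants of the gradients, and they left on-line estimation of these constants open. We give two policies that need neither smoothness constants nor delay bounds. For convex losses, a pure step-size rule works under local smoothness. For non-convex losses, a policy that may return to an earlier iterate works under uniformly continuous gradients, and we prove that step-size rules alone cannot match it. On every delay sequence of the parameter server, the policies recover the non-convex, convex and PL complexities known for given constants, up to numerical factors and lower-order terms. Moreover, the leading term depends on a curvature-weighted mean of the workers' delays instead of the largest delay.

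## 1 Introduction

We study the problem

$$
\min_{x\in\mathbb R^d}\ P(x)=f(x)+R(x),\qquad f=\frac1n\sum_{i=1}^n f^{(i)}, \tag{1}
$$

where worker $i$ holds a continuously differentiable loss $f^{(i)}$ and $R$ is proper, closed and convex. PIAG combines the latest gradient of each worker:

$$
g_k=\frac1n\sum_{i=1}^n\nabla f^{(i)}\big(x_{k-\tau_k^{(i)}}\big),\qquad x_{k+1}=\operatorname{prox}_{\gamma_kR}(x_k-\gamma_kg_k). \tag{2}
$$

Let $\tau_k=\max_i\tau_k^{(i)}$ and $\Gamma_k=\sum_{t<k}\gamma_t$. Wu et al. [1, Theorem 2] assume that each $f^{(i)}$ is $L_i$-smooth and that

$$
0\le\gamma_k\le\max\Big\{0,\ \frac hL-\sum_{t=k-\tau_k}^{k-1}\gamma_t\Big\},\qquad L=\Big(\frac1n\sum_iL_i^2\Big)^{1/2},\quad h\in(0,1). \tag{3}
$$

They obtain the rate $O(1/\Gamma_k)$ for the best squared stationarity residual, the rate $O(1/\Gamma_k)$ for the objective gap of convex problems, and exponential decay in $\Gamma_k$ under a PL condition.

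Rule (3) requires a global constant $L$ to exist and to be known. It also charges every worker with the delay of the slowest one. This paper removes these restrictions.

### 1.1 Algorithms and related work

**PIAG.** The analysis in [2] covers growing delays, and [3] gives sharp fixed step-sizes. Both use $L$. The line search in [4] has a parameter that must be of order at least $\tau L$. The related methods in [5, 6] need no delay bound, but their guarantees use parameters set from the smoothness constants. Fischer's asynchronous bundle method [7] learns properties of non-smooth convex functions on-line and is proved to converge.

**Unknown smoothness.** Malitsky and Mishchenko [8, 9] and Latafat et al. [10] adapt synchronous steps to gradient differences under local smoothness. A cyclic block method of this kind is given in [11]. Nesterov's universal method [12] adapts to Hölder continuous gradients. A master can run a synchronous method by waiting for all workers after each step, but the largest delay then multiplies the whole complexity.

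**Average delays.** Rates with average delays are known for asynchronous SGD [13, 14] and for a primal-dual method with prescribed update periods [15]. These methods are tuned with problem constants. We know of no published rule that gives PIAG the rates of [1] when both smoothness and delays are unknown.

We borrow several ideas. Secant estimates, and paying for an uncertain step with earlier descent, come from [8, 9]. A tolerance in the smoothness test comes from [12], and adaptive targets for the decrease come from level methods [16]. Our sequence result is a form of the Hardy–Littlewood maximal inequality [17], proved by Garsia's argument [18].

### 1.2 Contributions

- We show that inserting observed curvature into (3) can cause divergence, however small the safety factor (Example 1).
- We give two policies whose error bounds in terms of $\Gamma_k$ hold without any Lipschitz assumption (Theorem 2).
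- We prove that they compete, on every delay sequence, with all step-sizes allowed by (3) and with a larger class that weights each delay by the worker's true curvature (Theorem 3). If $\tau_k^{(i)}\le\tau^{(i)}\le\tau$, the factor $L(\tau+1)$ in the leading term becomes $\frac1n\sum_iL_i(\tau^{(i)}+1)$, although no $L_i$ or $\tau^{(i)}$ is known.
- We prove that no deterministic step-size rule alone attains our non-convex bound (Proposition 2).

### Notation and preliminaries

We assume $P^\star=\inf P>-\infty$, fix $\xi_0\in\partial R(x_0)$, and write $\Delta=P(x_0)-P^\star$ and $\rho_0=\|\nabla f(x_0)+\xi_0\|$. A zero step-size means $x_{k+1}=x_k$. A bar denotes a mean over workers, as in $\bar L=\frac1n\sum_iL_i$. We set $v_k=\|x_{k+1}-x_k\|/\gamma_k$ for the update (2), with $v_k=0$ if $\gamma_k=0$.

The PL condition with constant $\sigma>0$ is

$$
2\sigma(P(x)-P^\star)\le\|\nabla f(x)+\xi\|^2\qquad\text{for all }x\text{ and all }\xi\in\partial R(x). \tag{4}
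$$

It follows from the proximal PL condition of [1] by inserting $R(y)-R(x)\ge\langle\xi,y-x\rangle$.

## 2 Algorithm with curvature-tracking

### 2.1 PIAG in a parameter server

The master keeps a table with the latest report of each worker, initialized at $x_0$. Entry $i$ carries the *stamp* $s_k^i=k-\tau_k^{(i)}\in[0,k]$. A worker receives a new point only after reporting on the previous one. Hence the following holds in every run of [1, Algorithm 1], and we assume it throughout.

**Assumption 1.** Each $s_k^i$ is non-decreasing in $k$. If it changes at iterations $k<k'$, then $s_{k'}^i\ge k$.

**Curvature-tracking.** When a report of worker $i$ at $q'$ replaces one at $q$, the master computes a number $\lambda\ge0$ such that

$$
\begin{aligned}
\|\nabla f^{(i)}(q')-\nabla f^{(i)}(q)\|&\le\lambda\|q'-q\|+\delta,\\
|f^{(i)}(q')-f^{(i)}(q)-\langle\nabla f^{(i)}(q),q'-q\rangle|&\le\tfrac\lambda2\|q'-q\|^2+\delta\|q'-q\|.
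\end{aligned} \tag{5}
$$

Here $\delta\ge0$ is a tolerance, and $\lambda=0$ if $q'=q$. If workers report loss values, the smallest such $\lambda$ is explicit. If $f^{(i)}$ is convex, gradients suffice: (5) holds with $\delta=0$ and

$$
\lambda=2\|\nabla f^{(i)}(q')-\nabla f^{(i)}(q)\|\,/\,\|q'-q\|. \tag{6}
$$

The master keeps an estimate $\ell_i$ for each worker. If $\lambda>\ell_i$, it *raises* the estimate to $\ell_i=2\lambda$.

### 2.2 Inserting the estimates into (3) fails

Different workers see different points, so their reports can all be misleading at once.

**Example 1.** Let $n=2$, $d=1$, $R=0$ and $x_0=1$. The workers alternate, so that the two stamps at iteration $k$ are $(k-1)_+$ and $(k-2)_+$. Worker 1 sees $x_0,x_1,x_3,\dots$ and worker 2 sees $x_0,x_2,x_4,\dots$.

Suppose that every reported value and gradient is that of $-x^2/2$. With a constant step-size $\gamma>0$,

$$
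x_{k+1}=x_k+\tfrac\gamma2\big(x_{(k-1)_+}+x_{(k-2)_+}\big),\qquad 1+\frac{\gamma}{(1+\gamma)^2}\le\frac{x_{k+1}}{x_k}\le1+\gamma .
$$

There is therefore a $C^2$ function $\varphi$ with bounded $\varphi',\varphi''$ and $\varphi(\ln x_k)=k\pi/2$. For $x\ge x_1$, set

$$
f^{(1)}(x)=x^2\big(2\cos^2\varphi(\ln x)-\tfrac12\big),\qquad f^{(2)}(x)=x^2\big(2\sin^2\varphi(\ln x)-\tfrac12\big).
$$

Extend both to $C^2$ functions that equal $-x^2/2$ near $x_0$ and vanish for $x\le0$. They are globally smooth and produce the assumed reports. Also, $f(x)=x^2/2$ for $x\ge x_1$, so $f$ is bounded below.

All reports are consistent with $L=1$, for which (3) permits every $\gamma\le h/3$. Nevertheless, $f'(x_k)\to\infty$.

## 3 Curvature-adaptive step-size

Our step-sizes obey the principle

$$
\frac1n\sum_{i=1}^n\ell_i\sum_{t=s_k^i}^k\gamma_t\le\frac14\qquad\text{whenever }\gamma_k>0. \tag{7}
$$

Let $\hat\gamma_k$ be the value of $\gamma_k$ that gives equality, with $\hat\gamma_k=\infty$ if $\bar\ell=0$. To avoid Example 1, the master occasionally takes zero steps until all workers have reported at the same point. These pauses divide the run into *stages*.

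**Algorithm 1 (PIAG with curvature-tracking).** Choose $a>0$ and $\ell_0\ge0$. Set all $\ell_i=\ell_0$, and open a stage with starting time $p=0$ and *anchor* $y=x_0$. At iteration $k$:

1. For each new report with stamp larger than $p$, compute $\lambda$, raise $\ell_i$ if needed, and replace the table entry. Other reports only update the stamps.
2. If the stage was closed at iteration $e$ and all stamps exceed $e$, then all entries are at $z=x_k$, and the stage is *completed*. Apply the policy's completion rule. Then open a stage with $p=k$ and $y=x_k$.
3. If the stage is closed, set $\gamma_k=0$. Otherwise, if an estimate has been raised since it opened, set $\gamma_k=0$ and close it. Otherwise, the policy selects $\gamma_k\in[0,\hat\gamma_k]$ and may close the stage.
4. Perform (2) with the gradients in the table, and send $(x_{k+1},k+1)$ to the workers that reported.

Monotonicity of the stamps gives $\hat\gamma_k\ge0$ whenever the policy is called, and $\hat\gamma_p=1/(4\bar\ell)$. We assume that neither $x_0$ nor any end point $z$ is stationary, since the master could otherwise stop.

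### 3.1 Sequence result for weighted delays

The following inequality controls the delay errors under (7), even when some workers are far behind the others.

**Theorem 1.** Let $\gamma_k,v_k,w_i\ge0$ and $s_k^i\in\{0,\dots,k\}$. Suppose that $\sum_iw_i\sum_{t=s_k^i}^k\gamma_t\le h$ whenever $\gamma_k>0$. Then $E_k=\sum_iw_i\sum_{t=s_k^i}^k\gamma_tv_t$ satisfies, for every $K$,

$$
\sum_{k<K}\gamma_kE_k^2\le4h^2\sum_{k<K}\gamma_kv_k^2 .
$$

The proof is in Appendix A.

### 3.2 Two policies satisfying (7)

For a completed stage, let $T$ be the sum of its step-sizes. Let $\ell$ and $\ell^+$ be the estimates at its opening and completion. Call the stage *regular* if $\ell^+=\ell$ or $4\bar\ell^+T<1$, and put $F=1$ in that case. For an irregular stage, put

$$
F=\min\Big\{\max_i\ell_i^+/\ell_i,\ 4\bar\ell^+T\Big\}\ge1,
$$

where $0/0=1$ and $b/0=\infty$ for $b>0$.

**Policy 1 (convex losses, gradients only).** Use (6) and $\delta=0$. Initialize a weight $A=a$ and a credit $c=a^3\rho_0^2$, and set $U=0$ whenever a stage opens. With $x(\gamma)=\operatorname{prox}_{\gamma R}(x_k-\gamma g_k)$, the predicted decrease is

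$$
u_k(\gamma)=\langle g_k,x_k-x(\gamma)\rangle+R(x_k)-R(x(\gamma)).
$$

- *Step.* Take the largest $\gamma_k\in[0,\hat\gamma_k]$ such that
$$
(A+\gamma_k)^2\big(U+u_k(\gamma_k)\big)\le c. \tag{8}
$$
Close the stage if equality holds. Add $\gamma_k$ to $A$ and $u_k(\gamma_k)$ to $U$.
- *Completion.* If the stage is regular, set $c\leftarrow4c/3$. Otherwise, leave the weight $(1-1/F)A$ permanently on the old anchor, and set $A\leftarrow A/F$ and $c\leftarrow2c/(3F)$.
- *Output.* The point $\hat x_k$ is the weighted mean of the anchors, with weight $A$ on the current one. The weights sum to $a+\Gamma_k$.

The function $u_k$ is continuous and non-decreasing, with $u_k(0)=0$. Thus either $\gamma_k=\hat\gamma_k$, or $\gamma_k$ solves a scalar equation that involves no worker. The step is finite also when $\bar\ell=0$, because $u_p(\gamma)>0$ for $\gamma>0$ at a non-stationary anchor. Policy 1 changes nothing in PIAG except its step-sizes.

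**Policy 2 (general losses, values and gradients).** Initialize a cap $\Theta=a$ and a record residual $\rho=\rho_0$. Use $\delta=\rho/24$ and the smallest $\lambda$ in (5).

- *Step.* Take $\gamma_k=\min\{\hat\gamma_k,\ \Theta-(\Gamma_k-\Gamma_p)\}$. Close the stage if $\Gamma_{k+1}-\Gamma_p=\Theta$, or if $\gamma_k>0$ and
$$
r_k:=v_k+\frac1n\sum_i\ell_i\sum_{t=s_k^i}^k\gamma_tv_t\le\frac\rho2. \tag{9}
$$
- *Completion.* The stage *succeeds* if $T=\Theta$ and $P(z)\le P(y)-\rho^2\Theta/36$. Double $\Theta$ after a success and halve it otherwise. Let $t$ be the last iteration with a positive step, and put $\xi=(x_t-x_{t+1})/\gamma_t-g_t\in\partial R(z)$. Set $\rho\leftarrow\min\{\rho,\|\nabla f(z)+\xi\|\}$. Finally, if $P(z)>P(y)$, *reset* $x_k$ to $y$ and restore the table entries at $y$, keeping the stamps.

Both policies close the stage whenever they select $\gamma_k<\hat\gamma_k$.

### 3.3 Convergence of PIAG under the two policies

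Let $y_k$, $\rho_k$ and $\hat x_k$ denote the values after Step 2 of iteration $k$. Thus $\rho_k$ is the true residual of a point that the master can identify.

**Theorem 2.** The following hold for every $k$.

1. Under Policy 2, $\rho_k^2(\Gamma_k-2a)\le108\Delta$.
2. Suppose that each $f^{(i)}$ is convex and $x^\star$ minimizes $P$. Let $D^2=\|x_0-x^\star\|^2+2a^2\rho_0^2$. Under Policy 1,
$$
P(\hat x_k)-P^\star\le\frac{D^2}{a+\Gamma_k},\qquad\|x_k-x^\star\|\le\sqrt2D .
$$
3. Under Policy 2 and (4), $P(y_k)-P^\star\le e^{-\sigma(\Gamma_k-2a)/54}\Delta$.

The proof is in Appendix B.

Smoothness is needed only to show that $\Gamma_k$ grows. As a benchmark, we use the step-sizes available to a master who knows constants $L_1,\dots,L_n\ge0$ with $\bar L>0$, as well as all future delays. Call a non-negative sequence $\{\eta_k\}$ *admissible* if

$$
\frac1n\sum_iL_i\sum_{t=s_k^i}^k\eta_t\le1\qquad\text{whenever }\eta_k>0, \tag{10}
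$$

and put $\omega=\sup_k\sum_{t=k-\tau_k}^k\eta_t$. Below, $\log$ has base 2, and sums involving $\log(\cdot/\ell_0)$ are infinite if $\ell_0=0$.

**Proposition 1.** Let $N_k$ be the number of stages completed by iteration $k$, and let $\ell_i$ be the estimates at that iteration. Put $\chi_k=D^2/(a\rho_0)^2$ in the setting of Theorem 2(2), and $\chi_k=\rho_0/\rho_k$ under Policy 2. Then

$$
N_k\le5\min\Big\{\sum_i\log\frac{\ell_i}{\ell_0},\ 4\bar\ell\,\Gamma_k\Big\}+3\log\big(\chi_k(1+\Gamma_k/a)\big). \tag{11}
$$

If $\ell_i\le4L_i$ for all $i$, then every admissible sequence satisfies

$$
\sum_{t<k}\eta_t\le16\Gamma_k+\omega(N_k+1). \tag{12}
$$

The proof is in Appendix C. Our main result combines these bounds under the condition

$$
\|\nabla f^{(i)}(x)-\nabla f^{(i)}(x')\|\le L_i\|x-x'\|+\theta/24,\qquad L_i\ge\ell_0,\quad i=1,\dots,n. \tag{13}
$$

**Theorem 3.** Fix $\varepsilon>0$ and consider any of the three settings of Theorem 2.

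1. *Non-convex.* Let (13) hold on $\mathbb R^d$ with $\theta=\varepsilon$. The target is $\rho_k\le\varepsilon$. Put $\Gamma_\varepsilon=2a+108\Delta/\varepsilon^2$ and $\chi=\rho_0/\varepsilon$.
2. *Convex.* Let (13) hold with $\theta=0$ on the ball of radius $\sqrt2D$ about $x^\star$. The target is $P(\hat x_k)-P^\star\le\varepsilon$. Put $\Gamma_\varepsilon=D^2/\varepsilon$ and $\chi=D^2/(a\rho_0)^2$.
3. *PL.* Let (13) hold on $\mathbb R^d$ with $\theta=\sqrt{2\sigma\varepsilon}$. The target is $P(y_k)-P^\star\le\varepsilon$. Put $\Gamma_\varepsilon=2a+\frac{54}\sigma\ln\frac\Delta\varepsilon$ and $\chi=\rho_0/\sqrt{2\sigma\varepsilon}$.

Let $B=\sum_i\log(4L_i/\ell_0)$ and $G=1+3\log(\chi(1+\Gamma_\varepsilon/a))$. The target is met at every iteration $k$ for which some admissible sequence has

$$
\sum_{t<k}\eta_t>16\Gamma_\varepsilon+\omega\big(G+5\min\{B,\ 16\bar L\Gamma_\varepsilon\}\big).
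$$

*Proof.* Suppose that the target is not met at iteration $k$. Theorem 2 gives $\Gamma_k\le\Gamma_\varepsilon$.

In case 2, all iterates lie in the ball, so (6) gives $\lambda\le2L_i$. In cases 1 and 3 we have $\rho_k>\theta$; in case 3 this follows from (16) in Appendix B. Every tolerance used so far therefore exceeds $\theta/24$, and (13) together with its integral along a segment gives $\lambda\le L_i$.

In all cases, $\ell_i\le4L_i$ and $\chi_k\le\chi$. Inserting (11) into (12) contradicts the displayed inequality. ∎

**Corollary 1.** In each case of Theorem 3, the following hold.

(a) Let $\{\eta_k\}$ be any sequence allowed by (3). The target is met once
$$\sum_{t<k}\eta_t>96\Gamma_\varepsilon+G/L.$$

(b) Suppose that $\tau_k^{(i)}\le\tau^{(i)}\le\tau$, and let $\Lambda=\frac1n\sum_iL_i(\tau^{(i)}+1)$. The target is met once
$$k>16\Lambda\Gamma_\varepsilon+(\tau+1)(G+5B).$$

(c) If $k-\tau_k\to\infty$, the target is met for all large $k$.

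*Proof.* (a) Since $\bar L\le L$, the sequence is admissible. Its window sum is at most $1/L$ when $\eta_k>0$. When $\eta_k=0$, it is at most the preceding window sum, because $k-\tau_k$ is non-decreasing. Hence $\omega\le1/L$.

(b) Take $\eta_k=1/\Lambda$, for which $\omega\le(\tau+1)/\Lambda$.

(c) Let $t_0=0$ and $t_{j+1}=\min\{t:t-\tau_t>t_j\}$. Take $\eta_t=1/\bar L$ at these times and zero elsewhere. This sequence is admissible, has infinite sum, and has $\omega\le1/\bar L$. ∎

Part (a), with $\ell_0=0$, recovers the order of all three complexities in [1, Theorem 2] without using $L$. Choosing $a$ too small costs only a logarithm. A large $a$ enters through the explicit terms $2a$ and $2a^2\rho_0^2$, much like the initial step-size in [9].

Part (b), with a small $\ell_0>0$, improves the leading term. Suppose that the $L_i$ are equal, one worker has delays of order $\tau$, and the others have delays $O(1)$. Then $\Lambda=O(L(1+\tau/n))$, a gain of order $\min\{n,\tau\}$ over (3).

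The theorem also covers losses outside the scope of [1]. Case 2 includes all convex losses with locally Lipschitz gradients. Cases 1 and 3 include all uniformly continuous gradients. If $\nabla f^{(i)}$ is $\nu_i$-Hölder with constant $M_i$, then (13) holds with

$$
L_i=\max\big\{\ell_0,\ M_i^{1/\nu_i}(24/\theta)^{1/\nu_i-1}\big\}.
$$

For a common exponent $\nu$ and bounded delays, case 1 therefore needs $O(\varepsilon^{-(1+\nu)/\nu})$ iterations. Neither $\nu$ nor $\varepsilon$ is an input.

### 3.4 Step-sizes alone do not suffice for non-convex losses

**Proposition 2.** Let $n=d=1$, $R=0$, $x_0=0$ and $\tau_k=0$. Consider any deterministic rule that selects $\gamma_k\ge0$ from the observed iterates, values and gradients. There is a constant $C$, depending only on the rule, with the following property. For every integer $K\ge2$, there is an $L$-smooth $f$ with $L=C\sqrt K$, $L\Delta\le1$, and $|f'(x_k)|=1$ for all $k\le K$.

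The proof is in Appendix D. Such a rule needs $\Omega(L^2)$ iterations to reach residual $1/2$ on these instances. By Corollary 1(a), Policy 2 with $\ell_0=0$ needs $O(1+aL)$ iterations plus a logarithmic term.

## 4 Conclusions

PIAG can learn the curvature of each worker while it adapts to the delays. The resulting complexities have the order of those in [1], hold under weaker smoothness, and have a leading term governed by a weighted mean delay.

Our numerical constants are larger than those in [1], and our guarantees concern a computable output point instead of every iterate. The linear rate is proved only for Policy 2, which uses loss values and resets. We leave open a linear rate for a gradient-only rule under strong convexity, as well as the extension to asynchronous block-coordinate descent.

## Appendices

### A Proof of Theorem 1

Delete the indices with $\gamma_k=0$, which contribute to no sum. Define

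$$
v_k^*=\max_{s\le k}\frac{\sum_{t=s}^k\gamma_tv_t}{\sum_{t=s}^k\gamma_t}.
$$

The hypothesis gives $E_k\le hv_k^*$. For $b>0$, let $Z_k=\max_{s\le k}\sum_{t=s}^k\gamma_t(v_t-b)$ and $Z_{-1}=0$. Then $Z_k=\gamma_k(v_k-b)+(Z_{k-1})_+$, and $Z_k>0$ exactly when $v_k^*>b$. Therefore

$$
\gamma_k(v_k-b)\mathbf 1\{v_k^*>b\}\ge(Z_k)_+-(Z_{k-1})_+ .
$$

The sum over $k<K$ is non-negative. Integrating it over $b\in(0,\infty)$ gives $\sum\gamma_k(v_k^*)^2\le2\sum\gamma_kv_kv_k^*$. By the Cauchy–Schwarz inequality, $\sum\gamma_k(v_k^*)^2\le4\sum\gamma_kv_k^2$. ∎

### B Proof of Theorem 2

#### B.1 One stage

Shift time so that the stage opens at iteration $0$ with $x_0=y$, and replace negative stamps by $0$. This preserves Assumption 1. It also preserves the sums in (7) and (9), because the omitted steps belong to the preceding pause. Entry $i$ of the table is then at $q_k^i=x_{s_k^i}$. At completion, all quantities are taken before any reset.

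Define the model

$$
m_k(x)=\frac1n\sum_i\Big(f^{(i)}(q_k^i)+\langle\nabla f^{(i)}(q_k^i),x-q_k^i\rangle\Big)+R(x)
$$

and the sums

$$
U_k=\sum_{t<k}\big(m_t(x_t)-m_t(x_{t+1})\big),\qquad W_k=\sum_{t<k}\gamma_tv_t^2,\qquad S_k=\sum_{t<k}\gamma_tv_t .
$$

We drop the index for their values at completion. Under Policy 1, $U_k$ is the variable $U$. Optimality of the proximal step gives $m_t(x_t)-m_t(x_{t+1})\ge\gamma_tv_t^2$, so $U_k\ge W_k$.

**Lemma 1.** If no estimate has been raised in the stage through iteration $k$, then

$$
|P(y)-m_k(x_k)-U_k|\le\tfrac12W_k+2\delta S_k. \tag{14}
$$

Every completed stage satisfies

$$
|P(y)-P(z)-U|\le\tfrac F2W+2\delta S. \tag{15}
$$

*Proof.* Suppose that all replacements through iteration $k$ satisfy (5) with constants $\tilde\ell_i$. Suppose also that the steps before $k$ satisfy (7) with $\tilde\ell_i$ in place of $\ell_i$ and $h$ in place of $1/4$. Since $m_0(x_0)=P(y)$,

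$$
m_k(x_k)-P(y)+U_k=\sum_{t<k}\big(m_{t+1}(x_{t+1})-m_t(x_{t+1})\big).
$$

Fix a worker $i$ and omit its index. Suppose that its stamp changes at iteration $t+1$, moving its entry from $q$ to $q'$. Its linearization at $x_{t+1}$ then changes by

$$
J_t=f^{(i)}(q')-f^{(i)}(q)-\langle\nabla f^{(i)}(q),q'-q\rangle+\langle\nabla f^{(i)}(q')-\nabla f^{(i)}(q),x_{t+1}-q'\rangle .
$$

Put $\alpha_t=S_{s_{t+1}}-S_{s_t}$ and $\beta_t=S_t-S_{s_t}$. Then $\|q'-q\|\le\alpha_t$ and $\|x_{t+1}-q'\|\le\beta_{t+1}$. By (5),

$$
|J_t|\le\tfrac{\tilde\ell}2\big((\alpha_t+\beta_{t+1})^2-\beta_{t+1}^2\big)+\delta(\alpha_t+\beta_{t+1}).
$$

Over the changes of the stamp, the $\alpha_t$ sum to at most $S_k$. So do the $\beta_{t+1}$, because the intervals $[s_{t+1},t+1]$ have disjoint interiors by Assumption 1.

The quadratic term vanishes when the stamp does not change, so we may sum it over all $t<k$. Using $\alpha_t+\beta_{t+1}=\beta_t+\gamma_tv_t$ and $\beta_0=0$,

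$$
\tfrac12\sum_{t<k}\big((\beta_t+\gamma_tv_t)^2-\beta_{t+1}^2\big)\le\tfrac12\sum_{t<k}\big((\beta_t+\gamma_tv_t)^2-\beta_t^2\big)\le\sum_{t<k}\gamma_tv_t(S_{t+1}-S_{s_t}).
$$

Average over the workers, and take $w_i=\tilde\ell_i/n$ in Theorem 1. With the Cauchy–Schwarz inequality, this gives

$$
|P(y)-m_k(x_k)-U_k|\le\sum_{t<k}\gamma_tv_tE_t+2\delta S_k\le2hW_k+2\delta S_k .
$$

For (14), take $\tilde\ell=\ell$ and $h=1/4$. For (15), take $\tilde\ell=\ell^+$. The left side of (7) is then at most $\frac14\max_i\ell_i^+/\ell_i$ and at most $\bar\ell^+T$, so $h=F/4$ is valid. Finally, $m_k(x_k)=P(z)$ at completion. ∎

We also need one observation: **a regular stage is closed by the policy, at a positive step.** If $\ell^+=\ell$, nothing else can close it, and neither policy closes at a zero step. If $4\bar\ell^+T<1$, then $\gamma_0\le T<1/(4\bar\ell)=\hat\gamma_0$. The policy then closes the stage at its first step, which is positive.

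We now return to the original time index.

#### B.2 The convex case

Let $\pi_j$ be the weights on the anchors $y^{(j)}$, including the weight $A$ on the current anchor $y$. Define

$$
V=\tfrac12\|x_k-x^\star\|^2+\sum_j\pi_j\big(P(y^{(j)})-P^\star\big)+\frac{3c}{2A}.
$$

Convexity gives $\Delta\le\rho_0\|x_0-x^\star\|$, so initially $V\le D^2$. We show that $V$ never increases.

*A positive step.* By (14), the bound $W_k\le U_k$, and (8),

$$
P(y)-m_k(x_{k+1})\le\frac{3c}{2(A+\gamma_k)^2}.
$$

The point $x_{k+1}$ minimizes $\gamma_km_k(x)+\frac12\|x-x_k\|^2$, and $m_k(x^\star)\le P^\star$. Hence

$$
\begin{aligned}
\tfrac12\|x_{k+1}-x^\star\|^2-\tfrac12\|x_k-x^\star\|^2&\le\gamma_k\big(P^\star-m_k(x_{k+1})\big)\\
&\le-\gamma_k\big(P(y)-P^\star\big)+\frac{3c}2\Big(\frac1A-\frac1{A+\gamma_k}\Big).
\end{aligned}
$$

The right side cancels the change in the other two terms of $V$.

*A regular completion.* The stage closed with equality in (8), so $U=c/A^2$. By (15), $P(z)-P(y)\le-U/2$. Moving the weight $A$ to $z$ lowers $V$ by at least $c/(2A)$. Replacing $c$ by $4c/3$ raises it by $c/(2A)$.

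*An irregular completion.* Here $U\le c/A^2$, and (15) gives $P(z)-P(y)\le FU/2$. Moving the weight $A/F$ to $z$ raises $V$ by at most $c/(2A)$. The last term of $V$ falls from $3c/(2A)$ to $c/A$.

Thus $V\le D^2$ throughout. Its terms are non-negative, which bounds $\|x_k-x^\star\|$. Jensen's inequality gives the bound for $\hat x_k$.

#### B.3 The non-convex and PL cases

Let $\Sigma_s$ and $\Sigma_f$ be the sums of the caps of the successful and the unsuccessful completed stages. The current cap is $\Theta=a+\Sigma_s-\Sigma_f/2$. Therefore

$$
\Gamma_k\le\Sigma_s+\Sigma_f+\Theta\le3\Sigma_s+2a .
$$

The anchor values never increase, and a success with cap $\Theta$ lowers them by at least $\rho_k^2\Theta/36$. Hence $\rho_k^2\Sigma_s\le36\Delta$, which proves part 1.

The anchor has the smallest objective value among $x_0$ and all end points so far. The record residual is attained at one of these points. Thus (4) gives

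$$
2\sigma\big(P(y_k)-P^\star\big)\le\rho_k^2. \tag{16}
$$

A success consequently multiplies the gap by at most $1-\sigma\Theta/18\le e^{-\sigma\Theta/18}$. Part 3 follows from $\Sigma_s\ge(\Gamma_k-2a)/3$. ∎

### C Proof of Proposition 1

**Proof of (11).** Let $\mu$ be the minimum in (11). For the $j$th irregular stage, put

$$
\mu_j=\min\Big\{\sum_i\log(\ell_i^+/\ell_i),\ 4\bar\ell^+T\Big\}.
$$

A raise at least doubles an estimate, so $\mu_j\ge1$. Moreover, $\log F_j\le\mu_j$ and $\sum_j\mu_j\le\mu$. In particular, at most $\mu$ stages are irregular.

*Policy 1.* Let $N_r$ count the regular stages. Since $V\le D^2$ and $A\le a+\Gamma_k$,

$$
a^3\rho_0^2\,(4/3)^{N_r}\prod_j\frac2{3F_j}=c\le D^2(a+\Gamma_k).
$$

We have $\log(4/3)>0.4$ and $\log(3F_j/2)\le1.6\mu_j$. Hence $N_r\le4\mu+2.5\log(\chi_k(1+\Gamma_k/a))$, and (11) follows.

*Policy 2.* We claim that a regular stage either succeeds or multiplies $\rho$ by at most $7/12$. Use the notation of Appendix B.1. Let $e$ be the closing iteration, and define $r_t^+$ by (9) with $\ell^+$ in place of $\ell$.

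Suppose first that $r_e^+>\rho/2$. Then $T=\Theta$, and $r_t^+>\rho/2$ at every positive step. If $\ell^+=\ell$, this follows from the closing rule. Otherwise the stage has a single positive step, which was truncated by the cap. Theorem 1 with $h=1/4$ and Minkowski's inequality give

$$
\tfrac12\rho\sqrt\Theta\le\Big(\sum_t\gamma_t(r_t^+)^2\Big)^{1/2}\le\tfrac32\sqrt W .
$$

Thus $W\ge\rho^2\Theta/9$ and $S\le\sqrt{\Theta W}\le3W/\rho$, so $2\delta S\le W/4$. By (15), $P(y)-P(z)\ge W/4\ge\rho^2\Theta/36$, and the stage succeeds.

Suppose instead that $r_e^+\le\rho/2$. By Assumption 1, the second change of a stamp after iteration $e$ gives a stamp larger than $e$. Each entry therefore moves from $q_e^i$ to $z$ in at most two replacements, of total length at most $S_{e+1}-S_{s_e^i}$. Since $\|g_e+\xi\|=v_e$, (5) gives

$$
\|\nabla f(z)+\xi\|\le v_e+\|\nabla f(z)-g_e\|\le r_e^++2\delta\le7\rho/12 .
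$$

This proves the claim.

Let $N_s$ and $N_f$ count the successful and unsuccessful stages. Since $\log(12/7)>2/3$, the claim yields $N_f\le\mu+\frac32\log\chi_k$. Also, $\Theta\le a+\Sigma_s\le a+\Gamma_k$, so $N_s-N_f=\log(\Theta/a)\le\log(1+\Gamma_k/a)$. Now (11) follows from $N_k=2N_f+(N_s-N_f)$.

**Proof of (12).** Put $Y_t=16\Gamma_t-\sum_{j<t}\eta_j$. Call an iteration *paused* if its stage is closed after Step 3.

At an unpaused iteration $t$, equality holds in (7). If $\eta_t>0$, then $\ell_i\le4L_i$ and (10) imply

$$
\sum_iL_i\big(Y_{t+1}-Y_{s_t^i}\big)\ge0,
$$

so $Y_{t+1}\ge\min_{j\le t}Y_j$. The last inequality also holds if $\eta_t=0$. At a paused iteration, $Y_{t+1}\ge Y_t-\eta_t$. By induction on the running minimum,

$$
Y_k\ge-\sum_{t<k,\ t\text{ paused}}\eta_t .
$$

The paused iterations before $k$ form at most $N_k+1$ intervals $[e,t]$, one per stage, where $e$ is the closing iteration. The stage is not completed at $t$, so $t-\tau_t\le e$. Each interval therefore contributes at most $\omega$. ∎

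### D Proof of Proposition 2

Report $f(0)=0$ and $f'(0)=-1$. Let $b>0$ be the first non-zero iterate that the rule produces from these data, and let $b=1$ if it never moves. Put $L=4\sqrt K/b$.

For $k\le K$, report $f'(x_k)=-1$, so that $x_{k+1}=x_k+\gamma_k$. Report values according to $f(x_{k+1})=f(x_k)-\gamma_k+L\gamma_k^2/4$. These reports come from the $L$-smooth function with $f(0)=0$ and

$$
f'(x)=\begin{cases}-1,&x\le0,\\-1+L\operatorname{dist}(x,\{x_0,\dots,x_K\}),&x\ge0.\end{cases}
$$

For $0\le t\le\gamma_k$ when $k<K$, and for all $t\ge0$ when $k=K$,

$$
f(x_k+t)-f(x_k)\ge-t+Lt^2/4\ge-1/L .
$$

If the rule moves before iteration $K$, its first move raises $f$ by $Lb^2/4-b=(4K-4\sqrt K)/L\ge K/L$. Each later move lowers $f$ by at most $1/L$. Hence $f(x_k)\ge0$ for all $k\le K$, and $\inf f\ge-1/L$. This proves the claim with $C=4/b$. ∎
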